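\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Normal Approximation\\[4pt]
for the Permutation Test for Matching}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{18pt}
{\footnotesize
\noindent{\sc Summary -}
We give a short proof of the theorem of Goldstein and Rinott on the
normal approximation of the total score of a random pairing, with
constants smaller than theirs. An induction due to Barvinok shows that
the moment generating function has no zeros in a fixed disc, and the
bound then follows from the Taylor series of its logarithm. Neither
Stein's method nor any coupling is used.
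\par}
\vspace{12pt}

\section{Introduction}

The distribution studied here arises in testing problems like this one.

\medskip
{\bf Example.} A college houses $n$ students in double rooms and asks
whether roommates tend to choose the same courses. For any two students
it can count the courses they share. Since some courses are popular,
strangers will share a few as well, and the total over the $n/2$ rooms
means little by itself. It can be judged against the total that would
result if the same students were paired at random.
\medskip

This comparison is the permutation test for matching of Goldstein and
Rinott (2003). In general, let $n\ge4$ be even, and let $e_{ij}$ be a
real score for the similarity of subjects $i$ and $j$. The pairings of
$\{1,\dots,n\}$ form the set
$$
\Pi_n=\{\pi\in S_n:\ \pi^2=\mathrm{id},\ \pi(i)\ne i \text{ for all } i\},
$$
and the critical values of the test are quantiles of
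\begin{equation}\label{U}
U=\sum_{i=1}^n e_{i\pi(i)},\qquad \pi \text{ uniform on } \Pi_n .
\end{equation}

When $\pi$ is instead uniform on $S_n$, such sums are the subject of the
combinatorial central limit theorem of Hoeffding (1951). Bolthausen
(1984) bounded its error by Stein's method, and Roos (2020) recovered
that bound by treating the characteristic function as a permanent. For
$\Pi_n$, the error bounds known to us all rest on Stein's method.
Goldstein and Rinott apply an exchangeable pair theorem of Rinott and
Rotar (1997), for which they estimate the variance of a conditional
expectation through sums over as many as eight indices. Goldstein (2005)
avoids that variance by zero biasing. The version of his argument in
Chen, Goldstein and Shao (2011, Theorem 5.1 and Lemma 6.10) is the
simplest earlier proof we know. It requires bounds on the solution of
Stein's equation, an exchangeable pair with linear regression, a square
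biased version of that pair, and a coupling of the biased pair to $\pi$.
Ghosh (2009) adds an induction to obtain a third moment bound. These
later bounds are sharper in form than that of Goldstein and Rinott; our
aim is only to prove the original theorem more simply.

The proof below constructs no auxiliary random pairing. The moment
generating function of $U$ is an average over pairings of a product of
weights, that is, a normalized hafnian. Barvinok (2017) showed that a
hafnian cannot vanish when all weights are near $1$. On the other hand,
it has been known since Iagolnitzer and Souillard (1979) that the
absence of zeros forces approximate normality once the variance is large
enough. Together these two ideas give a bound of exactly the required
form. We prove what we need of both, and beyond elementary complex
analysis we quote only Esseen's smoothing inequality.

Symmetrizing the scores or changing their diagonal leaves $U$ as it is,
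so let $e_{ij}=e_{ji}$ and $e_{ii}=0$. A subscript $+$ denotes summation
over the index it replaces. As in Goldstein and Rinott (2003), put
$d_{ii}=0$ and
\begin{equation}\label{d}
d_{ij}=e_{ij}-\frac{e_{i+}}{n-2}-\frac{e_{+j}}{n-2}
+\frac{e_{++}}{(n-1)(n-2)},\qquad i\ne j .
\end{equation}
Write $\alpha=\max|d_{ij}-d_{kl}|$, and let $\Phi$ be the standard
normal distribution function.

\begin{theorem}\label{main}
The variable $U$ of \eqref{U} has mean $EU=e_{++}/(n-1)$ and variance
\begin{equation}\label{vare}
\sigma^2=\frac{2}{(n-1)(n-3)}\left((n-2)\sum_{i,j=1}^n e_{ij}^2
+\frac{e_{++}^2}{n-1}-2\sum_{i=1}^n e_{i+}^2\right).
\end{equation}
If $\sigma>0$, then $W=(U-EU)/\sigma$ satisfies
\begin{equation}\label{bound}
\delta=\sup_{w\in\mathbb R}|P(W\le w)-\Phi(w)|
\le\frac{128\,\alpha^3n^{5/2}}{\bigl(\sum_{i,j}d_{ij}^2\bigr)^{3/2}} .
\end{equation}
\end{theorem}

The bound in Theorem 1 of Goldstein and Rinott, stated for $n\ge10$, is
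$$
\delta\le c_1n^{1/2}\,
\frac{\bigl(\sum_{i,j}d_{ij}^4\bigr)^{1/2}}{\sum_{i,j}d_{ij}^2}
+\frac{c_2\,\alpha^3n^{5/2}}{\bigl(\sum_{i,j}d_{ij}^2\bigr)^{3/2}},
\qquad c_1\le86,\quad c_2\le243 .
$$
Thus \eqref{bound} gives their result with $c_1=0$ and $c_2=128$. The
rate is $n^{-1/2}$ when $\alpha$ stays bounded and $\sum_{i,j}d_{ij}^2$
is at least a fixed positive multiple of $n^2$.

\section{Proof of Theorem \ref{main}}

The two moments are found in Section \ref{moments} by conditioning on a
single pair. Section \ref{normal} proves \eqref{bound}.

\subsection{Mean and Variance of $U$}\label{moments}

Each $\pi(i)$ is uniform on the indices other than $i$, so
$EU=e_{++}/(n-1)$. Summing \eqref{d} along a row, and along the pairs
$(i,\pi(i))$, gives
$$
d_{i+}=d_{+i}=0\qquad\text{and}\qquad \sum_{i=1}^n d_{i\pi(i)}=U-EU .
$$
Given $\pi(i)=j$, the other $n-2$ indices are paired uniformly. As all
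row and column sums of $(d_{kl})$ vanish, the entries left after
deleting rows and columns $i$ and $j$ add up to $2d_{ij}$. The formula
for the mean, applied to this smaller array, therefore gives
$$
E(U-EU\mid\pi(i)=j)=2d_{ij}+\frac{2d_{ij}}{n-3}.
$$
Hence
\begin{equation}\label{vard}
\sigma^2=\sum_{i\ne j}\frac{d_{ij}}{n-1}\,E(U-EU\mid\pi(i)=j)
=\frac{2(n-2)}{(n-1)(n-3)}\sum_{i,j}d_{ij}^2 .
\end{equation}
This is \eqref{vare}, because \eqref{d} and the vanishing row and column
sums yield
$$
\sum_{i,j}d_{ij}^2=\sum_{i,j}d_{ij}e_{ij}
=\sum_{i,j}e_{ij}^2-\frac{2}{n-2}\sum_i e_{i+}^2
+\frac{e_{++}^2}{(n-1)(n-2)} .
$$

\subsection{The Bound on the Normal Approximation}\label{normal}

The first lemma and its induction are from Barvinok (2017, Theorem 2.3),
where the radius is $1/2$. Radius $1/3$ is enough here and shortens the
argument.

\begin{lemma}\label{nozero}
If the complex numbers $w_{ij}=w_{ji}$ satisfy $|w_{ij}-1|\le1/3$, then
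$$
\sum_{\pi\in\Pi_n}\ \prod_{i<\pi(i)}w_{i\pi(i)}\ne0 .
$$
\end{lemma}

\noindent{\bf Proof}: For $A\subset\{1,\dots,n\}$ of even size, let
$H(A)$ be the corresponding sum over the pairings of $A$, with
$H(\emptyset)=1$. For $A$ of odd size, let
$G(A)=\sum_{j\in A}H(A\setminus\{j\})$. We show by induction on the odd
number $|A|$ that
\begin{equation}\label{ind}
|H(A\cup\{i\})-G(A)|<\tfrac12|G(A)|\qquad\text{for all } i\notin A .
\end{equation}
This forces $H(A\cup\{i\})\ne0$, and so proves the lemma.

For $A=\{j\}$, \eqref{ind} says $|w_{ij}-1|<1/2$. Let $|A|\ge3$ and write
$u_j=H(A\setminus\{j\})$. For distinct $j,k\in A$, the induction
hypothesis for $B=A\setminus\{j,k\}$ puts both $u_j$ and $u_k$ in the
open disc with center $G(B)$ and radius $|G(B)|/2$. This disc omits the
origin and is seen from it under an angle of $60^\circ$. Thus
$\re(u_j\overline{u_k})\ge\frac12|u_j||u_k|>0$, and the same holds when
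$j=k$. Summing over $j,k\in A$ gives
$$
|G(A)|^2\ge\frac12\Bigl(\sum_{j\in A}|u_j|\Bigr)^2>0 .
$$
Sorting pairings by the partner of $i$, we have
$H(A\cup\{i\})=\sum_{j\in A}w_{ij}u_j$, and therefore
\[
|H(A\cup\{i\})-G(A)|\le\frac13\sum_{j\in A}|u_j|
\le\frac{\sqrt2}{3}\,|G(A)|<\frac12|G(A)| . \tag*{$\Box$}
\]

The second lemma does not involve pairings, and until the end of its
proof $\pi$ is the usual constant. It uses Esseen's smoothing inequality
(Feller 1971, Section XVI.3, Lemma 2): if $F$ is a distribution function
with mean zero and characteristic function $\varphi$, then for every
$T>0$,
\begin{equation}\label{esseen}
\sup_w|F(w)-\Phi(w)|\le\frac1\pi\int_{-T}^{T}
\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,T}.
\end{equation}

\begin{lemma}\label{clt}
Let $X$ be a real random variable with $|X|\le n/2$ and variance
$s^2>0$. If $Ee^{zX}\ne0$ for all complex $z$ with $|z|\le1/4$, then the
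distribution function $F$ of $(X-EX)/s$ satisfies
$$
\sup_w|F(w)-\Phi(w)|\le 360\,n/s^3 .
$$
\end{lemma}

\noindent{\bf Proof}: On a disc slightly larger than $|z|\le1/4$ the
entire function $Ee^{zX}$ has no zeros, so there it has an analytic
logarithm
$$
K(z)=\sum_{k\ge1}b_kz^k,\qquad b_1=EX,\quad b_2=s^2/2 .
$$
Since $|Ee^{zX}|\le e^{n|z|/2}$, the function
$\theta\mapsto n/8-\re K(e^{\ii\theta}/4)$ is nonnegative. Its Fourier
coefficients are therefore bounded in modulus by its mean value $n/8$.
For $k\ge1$ the $k$th coefficient is $-4^{-k}b_k/2$, and we obtain
Carath\'eodory's inequality
\begin{equation}\label{coef}
|b_k|\le4^{k-1}n .
\end{equation}
In particular $s^2\le8n$.

Put $L=24n/s^3$ and $T=1/(4L)$, and let $|t|\le T$. Then
$|t|/s\le s^2/(96n)\le1/12$, so the characteristic function of $F$ is
$\varphi(t)=\exp(-t^2/2+R)$ with $R=\sum_{k\ge3}b_k(\ii t/s)^k$. By
\eqref{coef},
$$
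|R|\le\frac{16n|t|^3/s^3}{1-4|t|/s}\le L|t|^3\le\frac{t^2}{4}.
$$
From $|e^R-1|\le|R|e^{|R|}$ we get
$|\varphi(t)-e^{-t^2/2}|\le L|t|^3e^{-t^2/4}$. As
$\int_{-\infty}^\infty t^2e^{-t^2/4}\,dt=4\sqrt\pi$, inequality
\eqref{esseen} now gives
\[
\sup_w|F(w)-\Phi(w)|\le
\Bigl(\frac4{\sqrt\pi}+\frac{96}{\pi\sqrt{2\pi}}\Bigr)L
\le15L=\frac{360\,n}{s^3}. \tag*{$\Box$}
\]

To prove \eqref{bound}, let $c$ be the midpoint between the largest and
the smallest $d_{ij}$, and note that $\alpha>0$ because $\sigma>0$. Set
$$
x_{ij}=\frac{2(d_{ij}-c)}{\alpha}\in[-1,1]
\qquad\text{and}\qquad
X=\sum_{i<\pi(i)}x_{i\pi(i)}=\frac{U-EU-nc}{\alpha}.
$$
Then $|X|\le n/2$, the standard deviation of $X$ is $s=\sigma/\alpha$,
and $(X-EX)/s=W$. For $|z|\le1/4$ we have
$|e^{zx_{ij}}-1|\le e^{1/4}-1<1/3$, so Lemma \ref{nozero} shows that
$$
Ee^{zX}=\frac1{|\Pi_n|}\sum_{\pi\in\Pi_n}\
\prod_{i<\pi(i)}e^{zx_{i\pi(i)}}\ne0 .
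$$
Lemma \ref{clt} thus gives $\delta\le360\,n\alpha^3/\sigma^3$. By
\eqref{vard}, $\sigma^2\ge(2/n)\sum_{i,j}d_{ij}^2$, and since
$360/2^{3/2}<128$, this proves \eqref{bound}. \hfill$\Box$

\section{Acknowledgements}

The theorem and the centering \eqref{d} are due to Goldstein and Rinott,
and Lemma \ref{nozero} to Barvinok. The closest model for Lemma
\ref{clt} is Theorem 2.1 of Lebowitz, Pittel, Ruelle and Speer (2016).
They treat integer valued variables and factor the generating
polynomial, a step replaced here by \eqref{coef}; see Michelen and
Sahasrabudhe (2019) for sharper results in their setting. The passage
from \eqref{coef} to a normal approximation belongs to the classical
method of cumulants, surveyed by D\"oring, Jansen and Schubert (2022).

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}%
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

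\item Barvinok, A. (2017). Approximating permanents and hafnians.
{\it Discrete Analysis} 2017:2. arXiv:1601.07518.

\item Bolthausen, E. (1984). An estimate of the remainder in a
combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete}
{\bf 66}, 379--386.

\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). {\it Normal
Approximation by Stein's Method}. Springer.

\item D\"oring, H., Jansen, S. and Schubert, K. (2022). The method of
cumulants for the normal approximation. {\it Probab. Surveys} {\bf 19},
185--270. arXiv:2102.01459.

\item Feller, W. (1971). {\it An Introduction to Probability Theory and
Its Applications}, Vol.~II, 2nd ed. Wiley.

\item Ghosh, S. (2009). $L^p$ bounds for a central limit theorem with
involutions. arXiv:0905.1150.

\item Goldstein, L. (2005). Berry--Esseen bounds for combinatorial
central limit theorems and pattern occurrences, using zero and size
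biasing. {\it J. Appl. Probab.} {\bf 42}, 661--683.

\item Goldstein, L. and Rinott, Y. (2003). A permutation test for
matching and its asymptotic distribution. {\it Metron} {\bf 61},
375--388. arXiv:math/0511427.

\item Hoeffding, W. (1951). A combinatorial central limit theorem.
{\it Ann. Math. Statist.} {\bf 22}, 558--566.

\item Iagolnitzer, D. and Souillard, B. (1979). Lee--Yang theory and
normal fluctuations. {\it Phys. Rev. B} {\bf 19}, 1515--1518.

\item Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016).
Central limit theorems, Lee--Yang zeros, and graph-counting polynomials.
{\it J. Combin. Theory Ser. A} {\bf 141}, 147--183. arXiv:1408.4153.

\item Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems
and the geometry of polynomials. arXiv:1908.09020.

\item Rinott, Y. and Rotar, V. (1997). On coupling constructions and
rates in the CLT for dependent summands with applications to the
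antivoter model and weighted $U$-statistics. {\it Ann. Appl. Probab.}
{\bf 7}, 1080--1105.

\item Roos, B. (2020). On the accuracy in a combinatorial central limit
theorem: the characteristic function method. arXiv:2004.11739.

\end{list}}

\end{document}
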